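# The large-time cost of $L^p$-optimal boundary control for the wave equation with a potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Dirichlet boundary controls of minimal $L^p$-norm, $p\in[2,\infty]$, for the equation $y_{tt}=y_{xx}-V(x)y$ on an interval. We ask how fast the cost of the worst unit target decays as the control time $T$ grows. For $V=0$ the order is $T^{1/p-1}$, and the $L^2$-optimal control attains it for all $p$ at once. Suppose instead that $V$ is smooth with nonzero mean and that the Dirichlet operator $-d^2/dx^2+V$ is positive definite, as for the Klein–Gordon equation. We prove that the exact order is then $T^{1/p-1}(\log T)^{1/2-1/p}$. The logarithm is caused by a Besicovitch set. Controls that depend linearly on the target have a worst-case cost of at least $cT^{-3/4}$, so for $p>4$ they miss the optimum by a power of $T$. We construct controls of the optimal order from products of unitary $2\times2$ matrices.

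**Key words.** optimal control, boundary control, wave equation, Klein–Gordon equation, control cost, moment problem, Besicovitch set

**AMS subject classifications.** 49K20, 93B05, 35L05, 42A70

## 1. Introduction

The subject of this paper is the exact boundary control of a string over a long time interval. The string starts at rest and has to reach a prescribed position and velocity at time $T$. The more time is available, the smaller the controls can be. Our aim is to find the rate of this decrease in the $L^p$-norm.

For the free string, Gugat, Leugering, and Sklyar [7] computed the optimal Dirichlet controls for all $p\in[2,\infty]$. These controls divide the work equally among the passages of a wave along the string. Their norm therefore has the order $T^{1/p-1}$, and they depend on $p$ only through one real number. In particular, the $L^2$-optimal control has the optimal order in every $L^p$. We ask whether this rate, and this robustness with respect to $p$, persist when a potential is added.

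Control in $L^p$ at a fixed time was also studied by Krabs and Leugering [9] and, for $p=\infty$, by Gugat and Leugering [6]. For large times, Ivanov [8] obtained the rate $T^{-1/2}$ in $L^2$ for a general class of second-order systems. Cârjă and Lazu [2] studied minimal $L^p$-controls of abstract systems as $T\to\infty$. Ovseevich and Fedorov [14] gave an asymptotically optimal bounded feedback for a closed string without potential. To our knowledge, the rate for a string with a potential was not known for any $p>2$.

We determine it for smooth potentials with nonzero mean and positive Dirichlet spectrum. Such a potential does not change the set of reachable targets. It does give wave packets of different frequencies slightly different speeds. Packets that are disjoint at one moment can then overlap heavily during most of a long time interval, and this raises the cost by the factor $(\log T)^{1/2-1/p}$. The argument is of the type introduced by Fefferman [4], with a variant of the Besicovitch set of Keich [10].

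The closest estimate in the literature is due to Lee, Rogers, and Seeger [11, Theorem 1.4]. They showed that the Schrödinger evolution on the line, at frequency $\lambda$, has space-time $L^p$ operator norm of order $(\log\lambda)^{1/2-1/p}$ for $2\le p\le4$ and $\lambda^{1-4/p}$ for $p>4$. An estimate of that kind measures one particular linear control. We need a lower bound for all controls, and an upper bound that remains logarithmic up to $p=\infty$. For $p>4$ we show that no linear construction can give such a bound.

The main part of the paper is therefore a nonlinear construction. Its starting point is that alternating sums of ordered points on a convex curve stay on one side of the curve. Fournier [5], extending a theorem of Yudin [17], combined this fact with Clunie's version [3] of the Rudin–Shapiro recursion to prescribe Fourier coefficients of bounded functions at points of such a curve. On a finite time interval neighboring frequencies cannot be separated, so we have to work with whole blocks of frequencies. We complete each block to a unitary matrix by an outer polynomial, as in $SU(2)$ nonlinear Fourier analysis [1]. The outer factors damp the control where many packets meet; damping of this kind also appears in [13]. The new point is that convexity makes the total damping factor analytic in time along each packet. This gives the sharp power of the logarithm.

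Section 2 contains the problem and the results. In section 3 we transform the problem into one on the circle. In section 4 we construct the controls, and in section 5 we prove the lower bounds and treat linear controls.

## 2. Dirichlet boundary control

### 2.1. The initial-value problem

Let $V\in C^\infty[0,\pi]$ be real. We consider

$$y_{tt}=y_{xx}-V(x)y\quad\text{in }(0,\pi)\times(0,T),\qquad y(\cdot,0)=y_t(\cdot,0)=0, \tag{2.1}$$

with the boundary conditions and end conditions

$$y(0,t)=f_1(t),\qquad y(\pi,t)=f_2(t), \tag{2.2}$$

$$y(\cdot,T)=y_0,\qquad y_t(\cdot,T)=y_1. \tag{2.3}$$

Solutions are understood in the usual weak sense. We use the following assumption.

**(H)** The operator $-d^2/dx^2+V$ with Dirichlet conditions is positive definite, and $\int_0^\pi V\,dx\ne0$.

### 2.2. The optimization problem

Let $p\in[2,\infty]$. As in [7], the targets form the space $X_p$ of real pairs $(y_0,y_1)$ with $y_0\in L^p(0,\pi)$ and $y_1=Y_1'$, where $Y_1\in L^p(0,\pi)$. We choose $Y_1$ with mean zero and use the norm $\|y_0\|_p+\|Y_1\|_p$. The problem is

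$$C(p,T):\qquad \inf\ \big(\|f_1\|_{L^p(0,T)}^p+\|f_2\|_{L^p(0,T)}^p\big)^{1/p}\quad\text{s.t. (2.1)–(2.3)},$$

with the maximum of the two norms if $p=\infty$.

Let $K_p(T)$ be the supremum of the optimal value over the unit ball of $X_p$. Let $K_p^{\rm lin}(T)$ be the infimum of the norms of all linear operators $X_p\to L^p(0,T)^2$ that assign a feasible control to each target. Both quantities are nonincreasing in $T$, since a control may begin with a period of rest.

We write $a\lesssim b$ if $a\le Cb$ with a constant that depends only on $V$ and $p$. We write $a\asymp b$ if also $b\lesssim a$.

### 2.3. The cost on large time intervals

**Theorem 2.1.** *Assume (H) and let $p\in[2,\infty]$. For all sufficiently large $T$,*

$$K_p(T)\asymp T^{1/p-1}(\log T)^{1/2-1/p}.$$

*The upper bound can be achieved with $f_2=0$.*

**Theorem 2.2.** *Assume (H) and let $p\in[2,\infty]$. For all sufficiently large $T$,*

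$$K_p^{\rm lin}(T)\gtrsim T^{-3/4},\qquad K_\infty^{\rm lin}(T)\asymp T^{-3/4}.$$

The solution of $C(2,T)$ depends linearly on the target. For $p>4$, its worst-case $L^p$-norm thus exceeds $K_p(T)$ by a factor of at least $cT^{1/4-1/p}(\log T)^{1/p-1/2}$.

The theorems concern the worst target for each $T$. By the uniform boundedness principle, for each $p>2$ there is also a fixed target in $X_p$ whose optimal value is not $O(T^{1/p-1})$.

### 2.4. Example

Every constant $V>0$ satisfies (H). Suppose that the controls must obey $|f_1|,|f_2|\le\delta$. As $\delta\to0$, the time needed to reach every target in the unit ball of $X_\infty$ has the following order. The first row follows from [7, Theorem 2.2].

| | arbitrary controls | controls linear in the target |
|---|---|---|
| $V=0$ | $\delta^{-1}$ | $\delta^{-1}$ |
| $V>0$ constant | $\delta^{-1}\sqrt{\log(1/\delta)}$ | $\delta^{-4/3}$ |

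## 3. Transformation of the optimization problem

From now on we assume (H). Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. We write $g=\sum\hat g(n)e^{inx}$ and denote the Fourier multiplier with symbol $m$ by $m(D)$. If $m\in\ell^2(\mathbb Z)$, then $m(D)$ is bounded from $L^2$ to $L^\infty$.

### 3.1. End conditions and a moment problem

Let $\lambda_n^2$, $n\ge1$, be the Dirichlet eigenvalues, with $\lambda_n>0$. Normalize the eigenfunctions by $u_n'(0)=\lambda_n$. Put $\alpha=\frac1{2\pi}\int_0^\pi V$ and $Q(x)=\alpha x-\frac12\int_0^xV$. The classical asymptotic formulas [12, Chapter 1] state that, with a constant $\alpha'$ and uniformly in $x$,

$$\lambda_n=n+\frac{\alpha}{n}+\frac{\alpha'}{n^3}+O(n^{-4}), \tag{3.1}$$

$$u_n=\sin nx+\frac Qn\cos nx+O(n^{-2}),\qquad \frac{u_n'}{\lambda_n}=\cos nx-\frac Qn\sin nx+O(n^{-2}). \tag{3.2}$$

In particular, $\beta_n:=u_n'(\pi)/\lambda_n=(-1)^n+O(1/n)$. Set $\lambda_{-n}=-\lambda_n$, $\lambda_0=0$, $\beta_{-n}=\beta_n$, $\beta_0=1$, and

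$$\varphi(n)=\lambda_n-n .$$

We extend $\varphi$ to a smooth odd function on $\mathbb R$ by interpolating the remainder in (3.1) with translates of a fixed bump function. Since $\alpha\neq0$, there is an integer $n_0\ge2$ such that

$$|\varphi^{(k)}(\xi)|\lesssim\xi^{-k-1}\quad(0\le k\le3),\qquad \varphi''(\xi)/\alpha\asymp\xi^{-3}\qquad\text{for }\xi\ge n_0-1. \tag{3.3}$$

The function $z=\langle y,u_n\rangle$ satisfies $z''+\lambda_n^2z=\lambda_n(f_1-\beta_nf_2)$. With $\tilde f_i(s)=f_i(T-s)$, the end conditions are therefore equivalent to

$$\int_0^T(\tilde f_1-\beta_n\tilde f_2)\,e^{-i\lambda_ns}\,ds=m_n:=\frac{\langle y_1,u_n\rangle}{\lambda_n}-i\langle y_0,u_n\rangle,\qquad n\ge1. \tag{3.4}$$

They extend to $n\le-1$ with $m_{-n}=\overline{m_n}$.

### 3.2. The time interval $(0,2\pi)$

Define

$$\mathcal G(y_0,y_1)=\sum_{n\ne0}m_ne^{inx},\qquad \Gamma f=\sum_{n\in\mathbb Z}\Big(\int_0^{2\pi}f(s)e^{-i\lambda_ns}ds\Big)e^{inx}.$$

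**Lemma 3.1.** *Let $p\in[2,\infty]$. Then $\mathcal G$ is an isomorphism from $X_p$ onto the real functions of mean zero in $L^p(\mathbb T)$, and $\Gamma$ is an isomorphism from $L^p(0,2\pi)$ onto $L^p(\mathbb T)$.*

*Proof.* Suppose that an operator $P$ is an isomorphism for the exponent $2$, that $P_0$ is one for the exponents $2$ and $p$, and that $P-P_0$ is bounded from the space with exponent $2$ into $L^\infty$. Then $P$ is an isomorphism for the exponent $p$, because

$$P^{-1}=P_0^{-1}\big(I-(P-P_0)P^{-1}\big).$$

The map $\mathcal G$ is an isomorphism for the exponent $2$ by the spectral theorem. We compare it with the corresponding map $\mathcal G_0$ for $V=0$, which is $\pi$ times the odd extension of $y_0$ minus $\pi$ times the even extension of $Y_1$. By (3.2) and Bessel's inequality, the Fourier coefficients of $(\mathcal G-\mathcal G_0)(y_0,y_1)$ have $\ell^1$-norm $\lesssim\|(y_0,y_1)\|_{X_2}$.

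The numbers $\lambda_n$ are real and distinct, and $\lambda_n-n\to0$. Hence the functions $e^{i\lambda_ns}$ form a Riesz basis of $L^2(0,2\pi)$. This follows from Kadec's $1/4$-theorem and the fact that finitely many exponents may be changed as long as all exponents remain distinct [16]. So $\Gamma$ is an isomorphism for the exponent $2$. Moreover,

$$\Gamma f-2\pi f=2\pi\sum_{k\ge1}\frac{(-i\varphi(D))^k}{k!}(s^kf).$$

The right side is bounded from $L^2$ to $L^\infty$, since $\varphi\in\ell^2(\mathbb Z)$. ∎

### 3.3. Larger time intervals

Let $U(t)=e^{it\varphi(D)}$. Given $g\in L^p(\mathbb T)$, consider the problem of minimizing $\|F\|_{L^p(\mathbb T\times(0,T))}$ subject to

$$\int_0^TU(-t)F(\cdot,t)\,dt=g. \tag{3.5}$$

Define $\kappa_p(T)$ and $\kappa_p^{\rm lin}(T)$ for this problem as in section 2.2.

**Lemma 3.2.** *For $T\in2\pi\mathbb N$ we have $K_p(T)\asymp\kappa_p(T)$ and $K_p^{\rm lin}(T)\asymp\kappa_p^{\rm lin}(T)$. The bounds $K\lesssim\kappa$ hold with $f_2=0$.*

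*Proof.* The operators $U(s)$, $|s|\le2\pi$, and $\beta(D)$ differ from translations by multipliers in $\ell^2$. They are thus uniformly bounded on $L^p$. For given controls and $0\le k<T/2\pi$, put

$$h_k=\Gamma[\tilde f_1(\cdot+2\pi k)]-\beta(D)\Gamma[\tilde f_2(\cdot+2\pi k)].$$

Then (3.4) says that $\sum_kU(-2\pi k)h_k$ equals $g=\mathcal G(y_0,y_1)$ up to a constant.

Given feasible controls, set $F(\cdot,t)=(2\pi)^{-1}U(t-2\pi k)(h_k-\hat h_k(0))$ for $2\pi k<t<2\pi(k+1)$. This function solves (3.5).

Conversely, let $F$ solve (3.5) for this $g$. We may take $F$ real, since $U(t)$ commutes with conjugation. Then

$$\tilde f_1(\cdot+2\pi k)=\Gamma^{-1}\int_{2\pi k}^{2\pi(k+1)}U(2\pi k-t)F(\cdot,t)\,dt,\qquad f_2=0$$

defines a real feasible control.

Both constructions are linear and bounded in $L^p$, uniformly in $T$. A general $g$ is split into its mean and the real and imaginary parts of the remainder. The mean is produced by $F=\hat g(0)/T$ at cost $O(T^{1/p-1})\|g\|_p$. This term can be absorbed, because (3.4) for $n=1$ and Hölder's inequality give $K_p(T)\gtrsim T^{1/p-1}$. ∎

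By monotonicity in $T$, it remains to prove both theorems for $\kappa_p$ and $\kappa_p^{\rm lin}$. Replacing $F(x,t)$ by $\overline{F(-x,t)}$ and $g(x)$ by $\overline{g(-x)}$ changes the sign of $\varphi$ in (3.5). We may therefore assume that $\alpha>0$, so that $\varphi$ is convex on $[n_0-1,\infty)$.

We repeatedly use the following consequence of integration by parts. If a symbol is supported in an interval of length $O(w)$, and its derivatives of order $k\le3$ are $O(w^{-k})$, then its convolution kernel on $\mathbb R$ is

$$O\big(w(1+w|u|)^{-3}\big). \tag{3.6}$$

## 4. Construction of the controls

Fix $\eta\in C_c^\infty(0,1)$ with $\int\eta=1$, and put

$$\mathcal RF=\frac1T\int\eta(t/T)\,U(-t)F(\cdot,t)\,dt .$$

If $\mathcal RF=g$, then $T^{-1}\eta(t/T)F$ solves (3.5).

We use a large number $\Lambda$, a large integer $J$, and a small number $\varepsilon>0$. They will be chosen in this order and depend only on $V$. Until they are chosen, implicit constants do not depend on them. We set $S=\Lambda T$.

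### 4.1. Frequency blocks

Define

$$\xi_j=\frac S{j^2},\qquad I_j=[\xi_{j+1},\xi_{j-1}],\qquad w_j=\frac S{j^3},\qquad r_j=\min\{1,1/w_j\}.$$

Block indices run from $3$ to $j_1$, where $j_1$ is the largest integer with $\xi_{j_1-1}\ge n_0$. For large $T$ we have $\xi_{j_1+2}>n_0-1$. Note that $|I_j|\asymp w_j$ and that larger indices belong to lower frequencies.

Choose $0\le\chi\in C_c^\infty(-1,1)$ whose integer translates sum to $1$. For $\xi>0$ put

$$\chi_j(\xi)=\chi(\sqrt{S/\xi}-j)\quad(j\ge4),\qquad \chi_3(\xi)=\chi(\sqrt{S/\xi}-2)+\chi(\sqrt{S/\xi}-3),$$

and let $\chi_j(\xi)=0$ for $\xi\le0$. Then $|\chi_j^{(k)}|\lesssim w_j^{-k}$. We write $g_j=\chi_j(D)g$.

Let $\mathcal P$ be the space of trigonometric polynomials with frequencies in $[n_0,S/4]$. If $g\in\mathcal P$, then $g=\sum_jg_j$, and $g_j$ has its frequencies in $I_j$.

Let $\ell_j$ be the affine function that agrees with $\varphi$ at the endpoints of $I_j$, and let $c_j$ be its slope. By (3.3), $\varphi''\asymp S^{-1}w_j^{-2}$ near $I_j$, and $|\varphi'(\xi_i)-\varphi'(\xi_j)|\asymp|i^4-j^4|/S^2$. With $d=|i-j|$ this gives

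$$|(\varphi-\ell_i)^{(k)}|\lesssim S^{-1}w_j^{-k}\quad\text{on }I_j\cup\operatorname{supp}\chi_j\qquad(d\le1,\ 0\le k\le3), \tag{4.1}$$

$$\operatorname{sign}(j-i)\,(\varphi'(\xi)-c_j)\gtrsim\frac d{Sw_i}\quad\text{for }\xi\in[\xi_{i+2},\xi_{i-2}]\qquad(d\ge4), \tag{4.2}$$

$$|c_i-c_j|\lesssim\frac{(1+d)^4}{Sw_j},\qquad \frac{r_i}{r_j}\le(1+d)^3. \tag{4.3}$$

Let $|s|_{\mathbb T}$ be the distance from $s$ to $2\pi\mathbb Z$. Put

$$\Phi_j(u)=w_j(1+w_j|u|)^{-3}\ \text{ on }\mathbb R,\qquad k_j(s)=\frac1{|s|_{\mathbb T}+r_j}\ \text{ on }\mathbb T,$$

and define

$$\mathcal N(g)^2=\sup_{y}\sum_j\big(k_j*|g_j|^2\big)(y),\qquad \mathcal E(g)^2=\sum_j\|g_j\|_2^2 .$$

Both are norms on $\mathcal P$, and $\mathcal E(g)\asymp\|g\|_2$ there. The logarithm enters the upper bound only through the next lemma. Its proof uses a local square function estimate of the kind found in [15].

**Lemma 4.1.** *For $g\in L^\infty(\mathbb T)$ we have $\|g_j\|_\infty\lesssim\mathcal N(g)\lesssim\sqrt{\log S}\,\|g\|_\infty$.*

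*Proof.* By (3.6), $g_j$ is reproduced by a kernel that is $O(\Phi_j)$. Hence $|g_j|^2\lesssim\Phi_j*|g_j|^2$. The periodization of $\Phi_j$ is $O(k_j)$, which gives the first inequality.

For the second, let $\|g\|_\infty=1$. Up to a constant, $k_j(s)$ is bounded by the sum of $1/r$ over all dyadic $r\in[1/S,8]$ with $r\ge\max\{|s|_{\mathbb T},r_j\}$. So it suffices to show that

$$\int_{|x-y|\le r}\ \sum_{j:\,r_j\le r}|g_j(x)|^2dx\lesssim r. \tag{4.4}$$

For $r\ge1$ this follows from Parseval's identity.

For $r<1$, regard $g$ as a function on $\mathbb R$. Write $g=g^{\rm in}+g^{\rm out}$, where $g^{\rm in}$ is its restriction to $[y-2r,y+2r]$. By Plancherel's theorem, $g^{\rm in}$ contributes $O(r)$ to (4.4).

Now let $|x-y|\le r$, and let $(z_j)$ be a unit vector in $\ell^2$ supported where $r_j\le r$. Denote the kernel of $\chi_j(D)$ by $\check\chi_j$. The Cauchy–Schwarz inequality and Plancherel's theorem give

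$$\Big|\sum_jz_j\check\chi_j*g^{\rm out}(x)\Big|\lesssim r^{-1/2}\Big\|u\sum_jz_j\check\chi_j(u)\Big\|_{L^2(\mathbb R)}\lesssim r^{-1/2}\Big(\sum_j\frac{|z_j|^2}{w_j}\Big)^{1/2}\le1.$$

Taking the supremum over $(z_j)$ shows that $g^{\rm out}$ also contributes $O(r)$. ∎

We call a positive measure $\sigma$ on $\mathbb R$ *$\theta$-admissible* if $\int(1+w_\theta|u|)\,d\sigma(u)\le1$. For example, $\Phi_\theta(u)\,du$ is a bounded multiple of such a measure.

**Lemma 4.2.** *Let $e,g\in\mathcal P$ and $\gamma_d\ge0$. Suppose that for all block indices $\theta$,*

$$|e_\theta|\le\sum_\mu\gamma_{|\mu-\theta|}\ \sigma_{\theta\mu}*|g_\mu|$$

*with $\theta$-admissible measures $\sigma_{\theta\mu}$. Put $\gamma=\sum_{d\ge0}(1+d)^{3/2}\gamma_d$. Then $\mathcal N(e)\lesssim\gamma\,\mathcal N(g)$ and $\mathcal E(e)\lesssim\gamma\,\mathcal E(g)$.*

*Proof.* We have $(\sigma_{\theta\mu}*|g_\mu|)^2\le\sigma_{\theta\mu}*|g_\mu|^2$. Moreover, $k_\theta(s-u)\lesssim(1+w_\theta|u|)k_\theta(s)$. Together with (4.3), this gives

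$$k_\theta*\sigma_{\theta\mu}\lesssim k_\theta\lesssim(1+|\mu-\theta|)^3k_\mu.$$

Both assertions now follow from Minkowski's inequality, applied to the sum over $\mu-\theta$. ∎

The next proposition is the main step. Its proof occupies sections 4.2 and 4.3.

**Proposition 4.3.** *There are constants $\Lambda$ and $C$, depending only on $V$, with the following property. For large $T$ and every $g\in\mathcal P$ there is a function $F$ with*

$$\mathcal RF=g,\qquad\|F\|_\infty\le C\,\mathcal N(g),\qquad\sup_t\|F(\cdot,t)\|_2\le C\,\mathcal E(g).$$

### 4.2. A product of unitary matrices

We first construct an approximate solution. By homogeneity, assume that $\mathcal N(g)=1$. For small $\varepsilon$, Lemma 4.1 gives $\varepsilon|g_j|\le1/2$.

By the Fejér–Riesz theorem there is a polynomial $P_j$ of degree at most $|I_j|$, without zeros in the closed unit disk, such that

$$P_j(0)>0,\qquad |P_j(e^{iy})|^2=1-\varepsilon^2|g_j(y)|^2.$$

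It satisfies

$$\log P_j(z)=\frac1{4\pi}\int_{\mathbb T}\frac{e^{is}+z}{e^{is}-z}\,\log\big(1-\varepsilon^2|g_j(s)|^2\big)\,ds,\qquad|z|<1. \tag{4.5}$$

Define

$$a_j(x,t)=P_j(e^{i(x+c_jt)}),\qquad b_j(x,t)=\varepsilon e^{it\ell_j(0)}g_j(x+c_jt),\qquad M_j=\begin{pmatrix}\bar a_j&b_j\\-\bar b_j&a_j\end{pmatrix}.$$

Each $M_j$ takes its values in $SU(2)$.

Divide the block indices into residue classes modulo $J$, where $J\ge8$. For each class, multiply its matrices from left to right in the order of increasing frequency, and write

$$\prod M_j=\begin{pmatrix}\bar A&B\\-\bar B&A\end{pmatrix}.$$

Our approximate solution is

$$F^\circ=\varepsilon^{-1}\sum_{\text{classes}}B.$$

**Lemma 4.4.** *We have $F^\circ(\cdot,t)\in\mathcal P$, $|F^\circ|\le J/\varepsilon$, and $\|F^\circ(\cdot,t)\|_2\lesssim J\,\mathcal E(g)$.*

*Proof.* The pointwise bound follows from $|A|^2+|B|^2=1$.

Multiplication by one more matrix $M_j$ replaces $(A,B)$ by $(Aa_j-\bar Bb_j,\ \bar Ab_j+Ba_j)$. Let $[u,v]$ be the convex hull of the blocks used so far. By induction, the $x$-frequencies of $B$ lie in $[u,v]$ and those of $A$ lie in $[0,v-u]$. Hence $F^\circ(\cdot,t)\in\mathcal P$.

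The new block lies strictly to the right of $v$, so $\bar Bb_j$ has mean zero in $x$. It follows that the mean of $A$ is $\prod P_j(0)$. By (4.5),

$$\frac1{2\pi}\int_{\mathbb T}|B|^2dx\le1-\prod P_j(0)^2\le-2\sum\log P_j(0)\lesssim\varepsilon^2\mathcal E(g)^2 .\qquad∎$$

Now fix a block index $\theta$ and a class. The entry $B$ is a sum over *paths*, that is, over sequences of matrix indices that begin in state $1$ and end in state $2$. A path *switches* at $j$ if it uses an off-diagonal entry of $M_j$.

List the indices of the class by increasing distance from $\theta$, breaking ties arbitrarily. Let $B_\mu$ be the sum over those paths that switch at $\mu$ and at no index listed after $\mu$. Then $B=\sum_\mu B_\mu$.

The indices listed before $\mu$ form a consecutive run in the class, adjacent to $\mu$. Outside this run and $\mu$, the paths in $B_\mu$ stay in state $1$ at lower frequencies and in state $2$ at higher frequencies. Hence $B_\mu$ is the product of $b_\mu$, a diagonal entry of the unitary product over the run, and factors $a_j$ or $\bar a_j$. In particular,

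$$|B_\mu|\le|b_\mu|. \tag{4.6}$$

If $|\nu-\theta|<J/2$, then $\nu$ is listed first in its class. Thus, with products over that class,

$$B_\nu=b_\nu H_\nu,\qquad H_\nu=\prod_{j>\nu}\bar a_j\prod_{j<\nu}a_j. \tag{4.7}$$

The next lemma shows that the damping factor $H_\nu$ is close to $1$, on average, along every line on which $|b_\nu|$ is constant.

**Lemma 4.5.** *For all $y$ and $\nu$,*

$$\frac1T\int_0^T|1-H_\nu(y-c_\nu t,t)|\,dt\lesssim\Lambda^{1/2}\varepsilon .$$

*Proof.* Put $h(t)=H_\nu(y-c_\nu t,t)$. By convexity, $c_j>c_\nu$ for $j<\nu$ and $c_j<c_\nu$ for $j>\nu$. Therefore every factor of $h$ extends analytically to the upper half-plane, with modulus at most $1$.

At $t=iS$, the factor with index $j$ equals $P_j(z_j)$ or its conjugate, where $z_j=\exp(iy-S|c_j-c_\nu|)$. By (4.2), $S|c_j-c_\nu|\gtrsim r_j$. Hence $|e^{is}-z_j|^{-1}\lesssim k_j(y-s)$, and (4.5) gives

$$\sum_j|\log P_j(z_j)|\lesssim\varepsilon^2\sum_j\big(k_j*|g_j|^2\big)(y)\le\varepsilon^2 .$$

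So $|1-h(iS)|\lesssim\varepsilon^2$.

Since $|h|\le1$, we have $|1-h|^2\le2\operatorname{Re}(1-h)$. The Poisson formula yields

$$\frac1\pi\int_{\mathbb R}|1-h(t)|^2\frac{S\,dt}{t^2+S^2}\le2\operatorname{Re}\big(1-h(iS)\big)\lesssim\varepsilon^2 .$$

Restrict the integral to $(0,T)$ and apply the Cauchy–Schwarz inequality. ∎

The remaining terms oscillate rapidly in a frame that moves with the block $\theta$. For a function $Z(x,t)$ put

$$Z^\theta(x,t)=e^{-it\ell_\theta(0)}Z(x-c_\theta t,t).$$

**Lemma 4.6.** *There are constants $c,d_0>0$, depending only on $V$, with the following property. If $d=|\mu-\theta|\ge d_0$, then $B_\mu^\theta$ is a finite linear combination of functions $e^{i(nx+\omega t)}$ with $\omega\ge cd/S$.*

*Proof.* The function $\psi=\varphi-\ell_\theta$ is convex and nonnegative outside $I_\theta$. By (4.1), $\psi\ge-C/S$.

Partition $[\xi_{j_1+2},\xi_1]$ into the blocks of the class and the remaining intervals $[\xi_{j+1},\xi_j]$, which we call gaps. A path assigns a state to each partition point, and the state does not change across a gap. For an interval $[u,v]$ of the partition put $\Delta=\psi(v)-\psi(u)$.

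Each path contains one more factor of type $b$ than of type $\bar b$. Passing to the moving frame therefore amounts to replacing each $b_j$ by $b_j^\theta$ and each $a_j$ by $a_j(x-c_\theta t,t)$. After this replacement, if $I_j=[u,v]$, the time frequencies of $a_j$ lie between $0$ and $\Delta$. Those of $b_j$ lie between $\psi(u)$ and $\psi(v)$.

Choose one time frequency $\omega_{[u,v]}$ from each factor of a path, and put $\omega_{[u,v]}=0$ for gaps. Let $\Psi=\psi$ at partition points in state $1$, and $\Psi=0$ at those in state $2$. For each of the four matrix entries, the number

$$\tau_{[u,v]}=\omega_{[u,v]}+\Psi(v)-\Psi(u)$$

lies between $0$ and $\Delta$. For a gap, $\tau=\Delta$ in state $1$ and $\tau=0$ in state $2$.

The path begins in state $1$ and ends in state $2$, so the total frequency is

$$\omega=\psi(\xi_{j_1+2})+\sum\tau=\Big[\psi(\xi_{j_1+2})+\sum\min\{0,\Delta\}\Big]+\sum\big(\tau-\min\{0,\Delta\}\big).$$

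By convexity, the bracket equals the minimum of $\psi$ over the partition points. It is thus at least $-C/S$. All terms of the last sum are nonnegative.

If the path switches at $\mu$, the two gaps adjacent to $I_\mu$ are in different states. By (4.2), their increments $\Delta$ have the same sign and satisfy $|\Delta|\gtrsim d/S$. One of these two gaps therefore contributes $|\Delta|$ to the last sum. This proves the lemma for large $d_0$. ∎

### 4.3. Proof of Proposition 4.3

Let $e=\mathcal RF^\circ-g\in\mathcal P$. The function $\chi_\theta$ vanishes on $I_\mu$ if $|\mu-\theta|\ge2$. Hence (4.7) gives

$$
\begin{aligned}
e_\theta={}&\sum_{|\mu-\theta|\le1}\chi_\theta(D)\big(\varepsilon^{-1}\mathcal Rb_\mu-g_\mu\big)\\
&+\sum_{|\nu-\theta|<J/2}\varepsilon^{-1}\chi_\theta(D)\mathcal R\big(b_\nu(H_\nu-1)\big)
+\sum_{|\mu-\theta|\ge J/2}\varepsilon^{-1}\chi_\theta(D)\mathcal RB_\mu .
\end{aligned}
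$$

We bound each sum in the form required by Lemma 4.2. We use the representation

$$\chi_\theta(D)\mathcal RZ(x)=\iint\mathcal K(u,t)\,Z^\theta(x-u,t)\,du\,dt, \tag{4.8}$$

where

$$\mathcal K(u,t)=\frac{\eta(t/T)}{2\pi T}\int\chi_\theta(\xi)\,e^{iu\xi-it(\varphi-\ell_\theta)(\xi)}d\xi .$$

By (3.6), (4.1), and $T\le S$,

$$|\partial_t^m\mathcal K(u,t)|\lesssim T^{-1-m}\,\Phi_\theta(u)\,\mathbf 1_{[0,T]}(t),\qquad0\le m\le8. \tag{4.9}$$

*The first sum.* Each term is obtained from $g_\mu$ by the multiplier

$$\chi_\theta(\xi)\,\frac1T\int\eta(t/T)\big(e^{-it(\varphi-\ell_\mu)(\xi)}-1\big)dt .$$

By (4.1), its derivatives of order $k\le3$ are $O(\Lambda^{-1}w_\theta^{-k})$. The term is thus $O(\Lambda^{-1})\,\Phi_\theta*|g_\mu|$. This contributes $O(\Lambda^{-1})$ to $\gamma$.

*The second sum.* In (4.8) substitute $y=x-u+(c_\nu-c_\theta)t$ for $u$. The modulus of $Z^\theta(x-u,t)$ becomes

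$$\varepsilon|g_\nu(y)|\,|1-H_\nu(y-c_\nu t,t)|.$$

By (4.3), $\Phi_\theta(u)\lesssim J^{12}\Phi_\theta(x-y)$ for $0\le t\le T$. Integrating first in $t$ and using Lemma 4.5, we bound the term by $O(J^{12}\Lambda^{1/2}\varepsilon)\,\Phi_\theta*|g_\nu|$. This contributes $O(J^{15}\Lambda^{1/2}\varepsilon)$ to $\gamma$.

*The third sum.* Let $d=|\mu-\theta|\ge J/2$ and $\Omega=cd/S$. We take $J$ so large that Lemma 4.6 applies and $T\Omega=cd/\Lambda\ge1$.

Choose a function $\zeta$ whose Fourier transform is smooth, vanishes for $\omega\le1/2$, and equals $\omega^{-8}$ for $\omega\ge1$. Then $\zeta$ is bounded and decreases rapidly. With $\zeta_\Omega(t)=\Omega\zeta(\Omega t)$ and convolution in $t$, Lemma 4.6 gives

$$B_\mu^\theta=\Omega^{-8}\partial_t^8(\zeta_\Omega*B_\mu^\theta).$$

Insert this into (4.8) and integrate by parts. By (4.6) and (4.9), the term is at most

$$C(T\Omega)^{-8}\iint\Phi_\theta(u)\,\frac{1}{T(1+|t|/T)^{3}}\,\big|g_\mu\big(x-u+(c_\mu-c_\theta)t\big)\big|\,du\,dt .$$

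By (4.3), the double integral is the convolution of $|g_\mu|$ with $O(d^4)$ times a $\theta$-admissible measure. This contributes $O(\Lambda^8d^{-4})$ to $\gamma_d$, and hence $O(\Lambda^8J^{-3/2})$ to $\gamma$.

Altogether,

$$\gamma\lesssim\Lambda^{-1}+\Lambda^8J^{-3/2}+J^{15}\Lambda^{1/2}\varepsilon .$$

We now choose $\Lambda$, then $J$, and then $\varepsilon$ so that Lemma 4.2 gives the factor $1/2$. Remove the normalization and recall Lemma 4.4. For every $g\in\mathcal P$ we have found a function $F^\circ$ with $g-\mathcal RF^\circ\in\mathcal P$ and

$$\|F^\circ\|_\infty\le C\mathcal N(g),\qquad\sup_t\|F^\circ(\cdot,t)\|_2\le C\mathcal E(g),$$

$$\mathcal N(g-\mathcal RF^\circ)\le\tfrac12\mathcal N(g),\qquad\mathcal E(g-\mathcal RF^\circ)\le\tfrac12\mathcal E(g).$$

Apply this to the residual $g-\mathcal RF^\circ$, and repeat. The resulting series converges geometrically, and its sum is the required function $F$. ∎

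### 4.4. Proof of the upper bound in Theorem 2.1

In this subsection, norms of functions of $(x,t)$ refer to the measure $dx\,dt/T$ on $\mathbb T\times(0,T)$. It suffices to solve $\mathcal RF=g$ for real $g$ with

$$\|F\|_p\lesssim(\log T)^{1/2-1/p}\|g\|_p. \tag{4.10}$$

For $p=2$ we take $F=U(t)g$.

Let $g\in L^\infty$. Choose an even real function $\rho\in C_c^\infty(-1/4,1/4)$ that equals $1$ on $[-1/8,1/8]$. Let $g^+\in\mathcal P$ be the part of $\rho(D/S)g$ with frequencies $n\ge n_0$. The functions $g^+$ and $\rho(D/S)g$ have the same blocks, so Lemma 4.1 gives

$$\mathcal N(g^+)\lesssim\sqrt{\log T}\,\|g\|_\infty.$$

Let $F^+$ be the function that Proposition 4.3 assigns to $g^+$.

The remainder $g^0=g-g^+-\overline{g^+}$ consists of the frequencies $|n|<n_0$ and of $(1-\rho(D/S))g$. For $0\le t\le T$, split the symbol $(1-\rho(\xi/S))(e^{it\varphi(\xi)}-1)$ smoothly into pieces with $|\xi|\asymp2^kS$, $k\ge0$. By (3.3) and (3.6), their kernels have $L^1$-norms $O(2^{-k})$. Hence

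$$\|U(t)g^0\|_\infty\lesssim\|g\|_\infty,\qquad0\le t\le T. \tag{4.11}$$

Thus $F=F^++\overline{F^+}+U(t)g^0$ satisfies

$$\mathcal RF=g,\qquad\|F\|_\infty\le C_1\sqrt{\log T}\,\|g\|_\infty,\qquad\|F\|_2\le C_1\|g\|_2. \tag{4.12}$$

This proves (4.10) for $p=\infty$.

Finally, let $2<p<\infty$. Since the construction is nonlinear, we carry out the interpolation directly. Put $E_k=\{2^{k-1}<|g|\le2^k\}$ for $k\in\mathbb Z$, and let $F_k$ be given by (4.12) for $g\mathbf 1_{E_k}$. The series $F=\sum F_k$ converges absolutely in $L^2$, and $\mathcal RF=g$.

The terms with $k\le m$ add up to at most $2C_12^m\sqrt{\log T}$. Chebyshev's inequality for the other terms gives

$$\big|\{|F|>3C_12^m\sqrt{\log T}\}\big|\lesssim\frac{4^{-m}}{\log T}\Big(\sum_{k>m}2^k|E_k|^{1/2}\Big)^2 .$$

Therefore, by Young's inequality for sequences,

$$\|F\|_p^p\lesssim(\log T)^{p/2-1}\sum_m\Big(\sum_{k>m}2^{(m-k)(p/2-1)}\,2^{kp/2}|E_k|^{1/2}\Big)^2\lesssim(\log T)^{p/2-1}\|g\|_p^p .$$

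This is (4.10). ∎

## 5. Lower bounds and linear controls

Let $q\in[1,2]$ be the exponent conjugate to $p$, and put $N=\sqrt T$. Pairing (3.5) with a trigonometric polynomial $v$ and taking the supremum over $\|g\|_p\le1$ gives

$$\|v\|_q^q\le\kappa_p(T)^q\int_0^T\|U(t)v\|_q^q\,dt. \tag{5.1}$$

### 5.1. A Besicovitch set

We need strips that are separated at time zero and overlap heavily on average over the time interval. The following is a variant of the construction in [10]. For $m\ge2$ and $\sigma\in\{0,1\}^m$ put

$$x_\sigma(\tau)=\sum_{i=1}^m\sigma_i2^{m-i}\Big(1-\frac{m^2\tau}{i^2}\Big)=z_\sigma-\tau s_\sigma .$$

The starting points $z_\sigma$ are the integers $0,\dots,2^m-1$, and $0\le s_\sigma\le m^22^m$.

**Lemma 5.1.** *The sets $\Sigma_\tau=\bigcup_\sigma[x_\sigma(\tau)-1,x_\sigma(\tau)+1]$ satisfy $\int_0^1|\Sigma_\tau|\,d\tau\lesssim2^m/m$.*

*Proof.* The interval $0\le\tau\le m^{-2}$ contributes at most $2^{m+1}/m^2$.

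Let $1\le k<m$ and $k^2\le m^2\tau\le(k+1)^2$. For $i>k$ we have

$$0\le1-m^2\tau/i^2\le2(i-k)/k.$$

So the terms with $i>k$ add up to at most $4\cdot2^{m-k}/k$. The sum of the first $k$ terms takes at most $2^k$ values. Hence $|\Sigma_\tau|\le4\cdot2^m/k+2^{k+1}$.

This range of $\tau$ has length at most $3k/m^2$. Summation over $k$ proves the lemma. ∎

### 5.2. Proof of the lower bound in Theorem 2.1

Put $w=T^{1/4}$ and $m=\lfloor\frac18\log_2T\rfloor$. We have $\varphi'(2N)-\varphi'(N)\asymp1/T$ and $m^22^m/w\to0$. For large $T$ we can thus choose $\xi_\sigma\in[N,2N]$ with

$$\varphi'(\xi_\sigma)=\varphi'(N)+\frac{s_\sigma}{wT}.$$

Define the wave packets

$$v_\sigma(x)=\frac1w\sum_n\chi\Big(\frac{n-\xi_\sigma}w\Big)e^{in(x-z_\sigma/w)},$$

and let $v=\sum_\sigma\pm v_\sigma$ with independent random signs.

Since $\chi\ge0$, we have $|v_\sigma|\gtrsim1$ on the disjoint intervals $|x-z_\sigma/w|<1/(2w)$. By Jensen's inequality,

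$$\mathbb E\|v\|_q^q\ge\int_{\mathbb T}\max_\sigma|v_\sigma|^q\,dx\gtrsim2^m/w. \tag{5.2}$$

For $\xi\asymp N$ we have $Tw^2|\varphi''(\xi)|+Tw^3|\varphi'''(\xi)|\lesssim1$. Hence (3.6) and Poisson summation give, for $t=\tau T$ with $0\le\tau\le1$,

$$|U(t)v_\sigma(x)|\lesssim\Big(1+w\,\big|x+\varphi'(N)t-x_\sigma(\tau)/w\big|_{\mathbb T}\Big)^{-3}.$$

Fix $t$. Let $G_0$ be the set of points within distance $1/w$ of the set of centers of these packets. For $l\ge1$, let $G_l$ be the set where this distance lies in $(2^{l-1}/w,2^l/w]$. Then

$$|G_l|\lesssim\frac{2^l|\Sigma_\tau|}w,\qquad\int_{G_l}\sum_\sigma|U(t)v_\sigma|^2dx\lesssim\frac{2^{m-5l}}w .$$

Since $q\le2$, Hölder's inequality on each $G_l$ yields

$$\mathbb E\|U(t)v\|_q^q\le\int_{\mathbb T}\Big(\sum_\sigma|U(t)v_\sigma|^2\Big)^{q/2}dx\lesssim\frac{2^m}w\big(2^{-m}|\Sigma_\tau|\big)^{1-q/2}.$$

By Lemma 5.1 and Jensen's inequality, the integral of the right side over $(0,T)$ is $\lesssim T(2^m/w)\,m^{q/2-1}$.

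Take expectations in (5.1) and use (5.2). We obtain

$$\kappa_p(T)\gtrsim T^{-1/q}m^{1/q-1/2}\asymp T^{1/p-1}(\log T)^{1/2-1/p}.$$

This completes the proof of Theorem 2.1. ∎

### 5.3. Proof of Theorem 2.2

We test a linear control law against waves that focus at all possible places and times. Put $\vartheta_n=\chi(n/N-2)$ and

$$Z_t(x)=\sum_n\vartheta_ne^{i(nx+t\varphi(n))}.$$

For $|t|\le N$, (3.3) and (3.6) give $|Z_t(x)|\lesssim N(1+N|x|_{\mathbb T})^{-3}$. Hence

$$\|Z_t\|_q\lesssim N^{1/p},\qquad|t|\le N. \tag{5.3}$$

Van der Corput's estimate states that an exponential sum of length $O(N)$, whose phase has second derivative of size $\delta$, is $O(N\delta^{1/2}+\delta^{-1/2})$. With $\delta=|t|/N^3$ and partial summation, this gives

$$\|Z_t\|_\infty\lesssim(N^3/|t|)^{1/2},\qquad0<|t|\le T. \tag{5.4}$$

Let $\mathcal L:L^p(\mathbb T)\to L^p(\mathbb T\times(0,T))$ be a bounded linear operator such that $F=\mathcal Lg$ solves (3.5) for every $g$. Let $h_n(t)$ be the $n$th Fourier coefficient of $\mathcal L[e^{inx}](\cdot,t)$, and put

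$$\Theta(t)=\sum_n\vartheta_n^2e^{-it\varphi(n)}h_n(t).$$

By (3.5), $\int_0^T\Theta\,dt=\sum\vartheta_n^2\asymp N$. On the other hand, linearity and orthogonality in $y$ show that for every real $s$,

$$\Theta(t)=\frac1{4\pi^2}\int_{\mathbb T}\int_{\mathbb T}\mathcal L[Z_{-s}(\cdot-y)](x,t)\ \overline{Z_{t-s}(x-y)}\,dx\,dy .$$

Divide $(0,T)$ into $\lceil N\rceil$ equal intervals. On the $k$th interval take $s$ to be its right endpoint, so that $s\asymp kN$ and $|t-s|\le N$. By Hölder's inequality, (5.3), and (5.4), the integral of $\Theta$ over this interval has modulus at most

$$C\|\mathcal L\|\cdot Nk^{-1/2}\cdot N^{1/q}N^{1/p}=C\|\mathcal L\|\,N^2k^{-1/2}.$$

Summation over $k$ gives $N\lesssim\|\mathcal L\|N^{5/2}$. Thus $\kappa_p^{\rm lin}(T)\gtrsim N^{-3/2}=T^{-3/4}$.

For the upper bound with $p=\infty$, take $\mathcal Lg=T^{-1}U(t)g$. By (4.11), the frequencies $|n|<n_0$ and $|n|\gtrsim T$ contribute $O(1)$ to the norm of $U(t)$ on $L^\infty$ for $0\le t\le T$.

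Consider a smooth dyadic piece $a$ of the symbol $e^{it\varphi}$, supported where $|\xi|\asymp M$ with $1\lesssim M\lesssim T$. By Parseval's identity, its kernel on $\mathbb T$ has $L^1$-norm $O(M^{1/2})$. By (3.3) and the inequality $\|\check a\|_{L^1(\mathbb R)}\lesssim\|a\|_2^{1/2}\|a'\|_2^{1/2}$, this norm is also $O((T/M)^{1/2})$.

The sum of the smaller of these two bounds over dyadic $M$ is $O(T^{1/4})$. Hence $\kappa_\infty^{\rm lin}(T)\lesssim T^{-3/4}$. ∎
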